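\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\def\Z{\mathbb{Z}}

\title{Nimbers are inevitable, up to mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\labelitemi{$\ast$}

\begin{abstract}
We study sums of finite impartial games in normal play. Lemoine and Viennot proved that a solution tree for a sum of two positions determines the nimber of one of them. We extend this to solutions given only implicitly, by a membership test and a reply function, and we bound how much of the solution has to be read. The nimber of each component, except the one receiving the winning move if there is one, can be computed with at most $4b\mu(\mu+d+1)$ questions. Here $b$ and $d$ bound the width and height of that component, and $\mu$ is the size of the largest identity submatrix of the solution. For $b\geq2$, $\mu\geq100$ and $d\geq4\lceil\log_b\mu\rceil+10$, this is optimal within a factor $O(\lceil\log_b\mu\rceil)$, even for randomised algorithms. As a consequence, for rulesets with polynomial-time move generation and polynomially bounded plays and positions, solving sums of two positions is polynomially equivalent to computing nimbers.
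\end{abstract}

\maketitle

\section{Introduction}

All the games in this article are \emph{impartial} combinatorial games with a finite game tree. They are played under the \emph{normal} convention, so that a player left without a move has lost. The Sprague--Grundy theory solves a sum of such games from the nimbers of its components. We are interested in the converse question: does solving the sum force us to compute these nimbers?

Lemoine and Viennot \cite{lv} gave a positive answer for one method of resolution. If a solution tree of a sum of two positions has been written out, then the nimber of one component, and whether the other has the same nimber, can be deduced without computing a new node. Their argument may go through the whole tree, which is usually of exponential size. It gives no efficient procedure when the sum has been solved by a formula, an invariant or a symbolic computation.

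Later articles have improved the search algorithms based on nimbers \cite{br,cbs}. Burke, Ferland and Teng \cite{bft} showed that nimbers, and outcomes of sums of two positions, can be PSPACE-hard in a ruleset whose single positions are solvable in polynomial time. We know of no earlier inevitability theorem for implicit solutions.

There is an obvious obstacle to such a theorem. The second player wins $P+P$ by mirroring the moves of the first, and this tells us nothing about $P$. Our purpose is to show that this is, in a precise sense, the only obstacle: a solution either reveals the nimbers quickly or contains a large copy of the pattern of the mirror strategy.

Section 2 recalls the background and defines solutions, and section 3 introduces their mirror number. In section 4 we prove the main theorem, whose bound involves the mirror number in place of the size of the solution. Section 5 draws consequences for the algorithms that solve sums. Finally, section 6 shows that the bound is optimal up to a logarithmic factor, unless the mirror number or the height is very small.

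\section{Background}

\subsection{Positions and nimbers}

A \emph{follower} of a position $P$ is a position reached from $P$ by zero or more moves, and an \emph{option} is a position reached by one move. The \emph{height} of $P$ is the length of its longest play, and its \emph{width} is the largest number of options of a follower. We write the followers of a sum $P_1+\dots+P_k$ as tuples $(A_1,\dots,A_k)$.

We denote by $g(P)$ the nimber of $P$, that is, the least non-negative integer which is not the nimber of an option (the \emph{mex} of these nimbers). The Nim-heap of size $n$ is denoted by $*n$. By the Sprague--Grundy theory \cite{ww}, $P$ is losing exactly when $g(P)=0$, and the nimber of a sum is the bitwise exclusive or $\oplus$ of the nimbers of its components. In particular,
\begin{equation}\label{sg}
(A,B)\text{ is losing}\iff g(A)=g(B).
\end{equation}

\subsection{Solutions}

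The usual way to prove the outcome of a game is to exhibit a set of positions to which the winner can always return.

\begin{defi}
A \emph{solution} of a position $P$ consists of:
\begin{itemize}
\item a set $S$ of followers of $P$;
\item for each $X\in S$ and each option $X'$ of $X$, an option of $X'$ which belongs to $S$, called the \emph{reply} to the move $X\to X'$;
\item an element of $S$, called the \emph{base}, which is $P$ or an option of $P$.
\end{itemize}
\end{defi}

By induction on the height, every element of $S$ is losing. So $P$ is losing if it is the base. Otherwise $P$ is winning, and we call the move to the base \emph{the winning move}. Nothing is assumed about the outcome of the positions outside $S$.

A \emph{solution tree} is a part of the game tree, containing the root, in which each losing node keeps all its children and each winning node keeps one losing child. It gives a solution: take for $S$ the positions at its losing nodes, and read the replies below one chosen occurrence of each. But a solution can also have a description much shorter than any solution tree, like the set of Nim positions with Nim-sum zero.

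\subsection{Questions}\label{questions}

To cover all such descriptions at once, we access a solution of a sum through three kinds of \emph{questions}:
\begin{itemize}
\item[(Q1)] What are the options of a given follower of a component?
\item[(Q2)] Does a given tuple belong to $S$?
\item[(Q3)] What is the reply to a given move from a given element of $S$?
\end{itemize}
An invalid question of the third kind returns an error. The sum and the base are known at the start. A question may mention only component positions that occur in them or in an earlier answer.

\section{Mirror number}

\subsection{Mirrors}

A solution of a sum $P+Q$ can be viewed as a matrix. Its rows are the followers $A$ of $P$, its columns are the followers $B$ of $Q$, and an entry is $1$ if $(A,B)\in S$ and $0$ otherwise. For the mirror strategy on $P+P$, the set $S$ consists of the pairs $(A,A)$, and we obtain an identity matrix. This suggests the following definition.

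\begin{defi}
A \emph{mirror} of size $r$ is a family $(A_1,B_1),\dots,(A_r,B_r)$ such that $(A_i,B_j)\in S$ if and only if $i=j$. The \emph{mirror number} $\mu$ of the solution is the largest size of a mirror.

For a solution of $P_1+\dots+P_k$, we denote by $\mu_i$ the mirror number obtained by taking $P=P_i$ and, for $Q$, the sum of the other components.
\end{defi}

In graph theory a mirror is called an induced matching. It is also a special case of the fooling sets of communication complexity \cite{kn}.

\subsection{Solutions with small mirrors}

The following bounds are standard for identity submatrices. They show that $\mu$ is small for several kinds of compressed solutions.

\begin{prop}\label{small}
We have $\mu\leq|S|$. Moreover, $\mu\leq r$ in each of these cases:
\begin{itemize}
\item whether $(A,B)\in S$ depends only on $B$ and on a summary $f(A)$ taking at most $r$ values;
\item $S$ is a union of $r$ Cartesian products;
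\item $S$ is the set of non-zero entries of a matrix of rank $r$ over some field.
\end{itemize}
\end{prop}

\begin{proof}
The pairs of a mirror are distinct elements of $S$. Their rows are distinct, and no product contained in $S$ contains two of them. In a matrix with support $S$, their rows and columns form an invertible diagonal submatrix.
\end{proof}

For example, let $P$ have width at most $b$ and height at most $d$, and let $S$ be the set of \emph{all} losing followers of $P+Q$. By \eqref{sg}, the nimber is a summary as above. It is at most $\min(b,d)$, so that
\begin{equation}\label{full}
\mu\leq\min(b,d)+1.
\end{equation}

\section{Nimbers are inevitable, up to mirrors}

\subsection{Elementary extraction of a nimber}\label{elem}

Fix a solution of $P+Q$, where $P$ has width at most $b$. By \eqref{sg}, each $X=(A,B)\in S$ has a \emph{value} $v(X)=g(A)=g(B)$.

To \emph{expand} $X$, we list the options $A'$ of $A$ and ask for the reply to each move $(A,B)\to(A',B)$. This takes at most $b+1$ questions. We then define the \emph{successors} of $X$ as follows.
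\begin{itemize}
\item If some reply is played in the first component, it has the form $(A'',B)$. We choose one such reply as the only successor. Its value is $v(X)$.
\item Otherwise the replies have the form $(A',B')$, with one for each option $A'$. They are all successors, and $v(X)$ is the mex of their values. This includes the case where $A$ has no option.
\end{itemize}
In both cases $X$ has at most $b$ successors, they belong to $S$, and their values determine $v(X)$. Their first coordinates are reached from $A$ by at least one move.

These two rules are the induction of Lemoine and Viennot \cite{lv}. Applied recursively, they can require a number of expansions exponential in the height.

\subsection{Extraction with links}

We say that two elements $(A,B)$ and $(C,D)$ of $S$ are \emph{linked} if $(A,D)\in S$ or $(C,B)\in S$. Testing this takes two questions, and either result is useful:
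\begin{itemize}
\item linked elements have the same value, by \eqref{sg};
\item a family of pairwise unlinked elements is a mirror.
\end{itemize}

We therefore keep a table of pairwise unlinked elements, in the spirit of Angluin's table of distinguishable words \cite{an}. A \emph{record} of the table has a \emph{key}, which is a fixed element of $S$, a \emph{cursor}, which is a varying element of $S$ with the same value, and an integer \emph{depth}. A record is \emph{open} until its value is found, and \emph{closed} afterwards. The open records form a stack, managed by the move-to-front rule \cite{st}.

\begin{algo}[Computation of the value of the base]\label{extract}
~\\Start with one open record of depth $0$, whose key and cursor are the base. While the stack is not empty, let $t$ be the depth of the top record, expand its cursor, and perform one of the following three steps.
\begin{itemize}
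\item[(a)] Scan the whole stack from the top down, testing each key for a link with each successor. As soon as a record is found whose key is linked to a successor $Y$, stop the scan. Give that record the cursor $Y$ and the depth $t+1$, and move it to the top.
\item[(b)] If there is no such record, test each successor against the keys of all the closed records. If some successor $Y$ is linked to none of them, push one new record, with key and cursor $Y$ and depth $t+1$.
\item[(c)] Otherwise, each successor has the value of a closed record to whose key it is linked. Deduce the value of the cursor by paragraph \ref{elem}, close the top record with this value, and remove it from the stack.
\end{itemize}
When the stack is empty, return the value of the first record created.
\end{algo}

\subsection{Inevitability of the nimbers}

\begin{theo}[Inevitability up to mirrors]\label{main}
Consider any solution of a sum $P_1+\dots+P_k$, with $k\geq2$, and let $(R_1,\dots,R_k)$ be its base. Suppose that $P_i$ has width at most $b$, where $b\geq1$, and height at most $d$. Then algorithm \ref{extract} computes $g(R_i)$ with at most
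\[
4b\mu_i(\mu_i+d+1)
\]
questions. It does not need to know $b$, $d$ or $\mu_i$.

In this way we obtain the nimbers of all the components if the sum is losing. If it is winning, we obtain the nimbers of all the components except the one in which the winning move is played.
\end{theo}

\begin{proof}
Let $P=P_i$, let $Q$ be the sum of the other components, and write $\mu=\mu_i$. We first check that four properties hold throughout the algorithm.
\begin{itemize}
\item \emph{The keys are pairwise unlinked.} A key is added only in step (b), after being tested against all open and closed keys. Hence there are at most $\mu$ records.
\item \emph{The cursor and the key of a record have the same value, and closed records store this value.} A new cursor is always linked to the key. Step (c) is then correct by paragraph \ref{elem}.
\item \emph{The depths increase strictly from the bottom of the stack to the top.} A record placed on top receives the depth $t+1$, where $t$ was the largest depth in the stack.
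\item \emph{The depths are at most $d$.} By induction, the first coordinate of a cursor of depth $t$ is reached from $P$ by a play of at least $t$ moves.
\end{itemize}

We now count the questions, including in each step the expansion that precedes it.

Step (b) creates a record and step (c) closes one, so together they occur at most $2\mu$ times. Each occurrence costs at most $b+1+2b\mu\leq2b(\mu+1)$ questions. Their total cost is at most $4b\mu(\mu+1)$.

Consider an occurrence of step (a) whose scan stops at the $j$-th record from the top. It costs at most $b+1+2bj\leq4bj$ questions. By the third property, this record had depth at most $t-j+1$. Its new depth is $t+1$, so its depth grows by at least $j$. Depths never decrease, they lie between $0$ and $d$, and there are at most $\mu$ records. The sum of $j$ over all occurrences of step (a) is therefore at most $\mu d$, and their total cost is at most $4b\mu d$.

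In particular there are finitely many steps, so the stack ends up empty. The first record is then closed, and it stores the value of the base, which is $g(R_i)$. The last assertions follow because $R_i=P_i$ unless the winning move is played in $P_i$.
\end{proof}

The width, the height and the number of the other components do not appear in the bound. Apart from the questions, the algorithm only handles a stack and computes mexes, and its table holds at most $2\mu_i$ elements of $S$.

\subsection{The case of a solution tree}

Theorem \ref{main} contains the theorem of Lemoine and Viennot. Indeed, when the solution comes from a solution tree, every question of algorithm \ref{extract} is answered by a look-up in that tree: (Q1) is asked only about coordinates of losing nodes, whose options are all present. So no new node is computed. For $k=2$ we obtain the nimber of one component, and the outcome tells us whether the other nimber is the same.

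The bound can be exponentially smaller than every solution tree. Let $P$ be the complete binary tree of height $h\geq1$ with a node inserted in each edge. Every play of $P+P$ lasts $4h$ moves, and each non-terminal losing position has at least two options. So every solution tree has at least $4^h$ leaves. On the other hand, only the nimbers $0$ and $1$ occur, so the set of all losing pairs has $\mu=2$, and $16(2h+3)$ questions suffice.

\section{Computation algorithms}

\subsection{Arbitrary algorithms for sums}

Call a ruleset \emph{polynomial} if the options of a position can be listed in polynomial time, and if its height and the encoding lengths of its followers are polynomially bounded in its own encoding length. Cram, with the board given cell by cell, is an example. For such rulesets, inevitability holds with no hypothesis on the method of resolution.

\begin{coro}\label{equiv}
For a polynomial ruleset, the following problems are equivalent under polynomial-time Turing reductions:
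\begin{itemize}
\item[(i)] computing the nimber of a position;
\item[(ii)] computing the outcome of a sum of two positions;
\item[(iii)] computing the outcome of a sum of any number of positions, and a winning move if there is one.
\end{itemize}
\end{coro}

\begin{proof}
Problem (ii) is part of (iii), and (iii) reduces to (i) by the Sprague--Grundy theory. To reduce (i) to (ii), let $P$ have width at most $b$ and height at most $d$. Consider the solution of $P+P$ made of all its losing followers, in which each reply is the first losing option. Question (Q2) takes one call to an algorithm for (ii), and (Q3) takes at most $2b$ calls. By \eqref{full} and theorem \ref{main}, the number of questions is polynomial in $b$ and $d$.
\end{proof}

The reduction is immediate when a position of any prescribed nimber can be built efficiently in the ruleset. The corollary needs no such construction, since it only compares followers of $P$.

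The ruleset Undirected Geography shows the limits of these statements. It is polynomial, and its outcomes are computable in polynomial time \cite{fsu}, but its nimbers are PSPACE-hard to compute \cite[Theorem 3.1]{bft}. Assume that $\mathrm{P}\neq\mathrm{PSPACE}$. Then ``two'' cannot be replaced by ``one'' in (ii). Moreover, consider any solutions of the sums $A+A$ of this ruleset whose questions are answered in polynomial time, given $A$. The mirror strategy is one example. By theorem \ref{main}, their mirror numbers cannot be polynomially bounded.

\subsection{From sums to couples}

The algorithms of \cite{lv} work on \emph{couples} $P+*n$. We show that a solution of a sum contains a solution of a couple, in addition to the nimber itself.

\begin{prop}\label{couples}
Consider a solution of a losing sum $P+Q$. Let $n=g(P)$, and let $C$ be the set of first coordinates of the elements of $S$. Then
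\[
S'=\{(A,*g(A)) : A\in C,\ g(A)\leq n\},
\]
with suitable replies, is a solution of $P+*n$, and $|S'|\leq|S|$. Moreover, there are $B_1,\dots,B_r$, with $r\leq\mu$, such that $A\in C$ if and only if $(A,B_j)\in S$ for some $j$.
\end{prop}

\begin{proof}
We claim that if $A\in C$ and $m<g(A)$, then $A$ has an option in $C$ of nimber $m$. Choose $B$ of least height with $(A,B)\in S$, and move from $B$ to an option $B'$ of nimber $m$. By the choice of $B$, the reply is played in the first component. It is a pair $(A',B')\in S$, and $A'$ is the required option.

Now take $(A,*p)\in S'$. A move in the heap is answered by the claim. Consider a move $A\to A'$, and look at the reply to the same move from some $(A,B)\in S$.
\begin{itemize}
\item If the reply is $(A'',B)$, we answer with $(A'',*p)$.
\item Otherwise $A'\in C$. If $g(A')<p$, we lower the heap to $g(A')$. If $g(A')>p$, the claim gives an option of $A'$ in $C$ of nimber $p$, and we move there.
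\end{itemize}
So $S'$ is a solution, and $|S'|\leq|C|\leq|S|$.

Finally, take a minimal family of columns $B_1,\dots,B_r$ covering $C$. By minimality, each $B_j$ covers a row $A_j$ covered by no other column of the family. The pairs $(A_j,B_j)$ form a mirror, so $r\leq\mu$.
\end{proof}

Once the $B_j$ and their nimbers are given, membership in $S'$ is thus decided by at most $\mu$ questions about $S$.

The claim in the proof also gives elements of $S$ of values $0,\dots,n$. They are pairwise unlinked, so $\mu\geq n+1$. Equality holds for the set $\{(A,B):g(A)=g(B)\leq n\}$, which is a solution: a move that lowers a nimber is matched in the other component, and a move that raises one is reversed. Hence \emph{the least mirror number of a solution of a losing sum $P+Q$ is exactly $g(P)+1$.}

\section{Lower bounds}

\subsection{Optimality of the extraction}

In this section the game and its solution are accessible only through the questions of paragraph \ref{questions}.

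\begin{theo}[Optimality]\label{lower}
There is a constant $c>0$ with the following property. Let $b\geq2$ and $M\geq100$ be integers, let $\ell=\lceil\log_bM\rceil$, and let $d\geq4\ell+10$. Suppose that a randomised algorithm decides whether $g(P)=0$, with probability at least $2/3$, for every $P$ of width at most $b$ and height at most $d$ and every solution of $P+P$ with $\mu\leq M$. Then in the worst case it asks at least
\[
c\,bM\left(\frac{M}{\ell}+d\right)
\]
questions.
\end{theo}

In this range, theorem \ref{main} is therefore optimal within a factor $O(\ell)$. It is optimal within a constant factor when $M\leq b^{O(1)}$ or $M=O(d)$.

Suppose that the algorithm always asks at most $q$ questions. We will prove $q=\Omega(bM^2/\ell)$ and $q=\Omega(bMd)$, with absolute constants, by two constructions in a common frame. Together these bounds give the theorem.

\subsection{The frame}

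Our games are trees whose options are numbered. A node is named by the sequence of option numbers leading to it from the root. We colour the nodes with at most $M$ colours, and let $S$ be the set of pairs of nodes of the same colour. Then $\mu\leq M$ by proposition \ref{small}. A colour is \emph{private} if only one node has it.

Let $1\leq t\leq M$. Take the first $t$ nodes of the infinite $b$-ary tree in breadth-first order. They have $(b-1)t+1$ free places for further children. We attach trees called \emph{blocks} at $m$ of these places, and we insert a node in each edge joining two of the $t$ initial nodes. The result is the game $P$.

By induction from the bottom, an initial node is losing exactly when all the blocks below it are winning. So $g(P)=0$ if and only if all the blocks are winning. The roots of the blocks have depth at most $2\ell+1$. The $2t-1$ nodes outside the blocks receive private colours, and the reply from a pair of such nodes copies the move in the other component.

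Each block $i$ will depend on a random \emph{secret} $s_i$, the secrets being independent. It will have an ordinary version, which is winning, and a \emph{marked} version, which is losing. Let $I_0$ be the instance in which all the blocks are ordinary, and $I_i$ the instance in which only block $i$ is marked. We run the algorithm on all these instances with the same secrets and the same random choices.

A question mentions at most three nodes: the two coordinates of a pair, and the node reached by a move. Let $N_i$ be the number of mentions of nodes of block $i$, counted with multiplicity, in the questions of the run on $I_0$.

\begin{lemm}\label{frame}
Let $K>0$. Suppose that, for each $i$, the probability that $N_i\leq K$ and the runs on $I_0$ and $I_i$ differ is at most $1/6$. Then $q\geq mK/18$.
\end{lemm}

\begin{proof}
The correct outputs on $I_0$ and $I_i$ are different, so the two runs differ with probability at least $1/3$. Hence $N_i>K$ with probability at least $1/6$, and the expectation of $N_i$ is at least $K/6$. We conclude with $N_1+\dots+N_m\leq3q$.
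\end{proof}

\subsection{The term in $bM^2$}

Let $W=M/(10\ell)$. Since $M\geq100$, we have $1\leq W<b^\ell$. Choose $j$ with $b^j\leq W<b^{j+1}$, and put $w=\lfloor W/b^j\rfloor b^j$. Then $W/2<w\leq W$, and we can write $w=a_1\cdots a_\ell$ with $1\leq a_r\leq b$. The secrets are uniform in the group
\[
\Gamma=\Z/a_1\Z\times\dots\times\Z/a_\ell\Z .
\]
We take $t=\ell w$ and $m=(b-1)t+1\geq b\ell w/2$.

An ordinary block has two nodes $u^-$ and $u^+$ for each word $u=(u_1,\dots,u_r)$ with $0\leq r\leq\ell$ and $u_p\in\Z/a_p\Z$. The root is $\varnothing^-$, and the only option of $u^-$ is $u^+$. If $r<\ell$, option number $a$ of $u^+$ is $(ua)^-$, for $a\in\Z/a_{r+1}\Z$. If $r=\ell$, then $u^+$ is terminal. All the nodes $u^+$ are losing, so the block is winning. In block $i$, the node $u^\pm$ receives the colour
\[
\bigl(\pm,\ r,\ s_i+(u_1,\dots,u_r,0,\dots,0)\bigr).
\]
Note that the nodes of a single block have distinct colours.

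To mark block $i$, we give a terminal option to the node $s_i^+$. Then $u^-$ becomes losing for every prefix $u$ of $s_i$, so the block is losing. All the nodes of a marked block receive private colours.

Every reply plays the option with the same number in the other component, which restores the equality of the colours. The height of $P$ is at most $4\ell+3$. The number of colours is at most
\[
(2\ell w-1)+2(\ell+1)w+\bigl(2(\ell+1)w+1\bigr)\leq10\ell w\leq M .
\]

\begin{prop}
The hypothesis of lemma \ref{frame} holds with $K=w/6$. Consequently $q\geq b\ell w^2/216=\Omega(bM^2/\ell)$.
\end{prop}

\begin{proof}
We use a standard hybrid argument. Let $J_i$ be the instance obtained from $I_0$ by giving private colours to the nodes of block $i$, without adding an option. It does not depend on $s_i$. Fix the other secrets and the random choices of the algorithm, so that the run on $J_i$ is fixed.

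Consider a question of this run. It can have a different answer in $I_i$ only if it asks for the options of the node $s_i^+$ of block $i$. It can have a different answer in $I_0$ only if it concerns a pair with exactly one coordinate in block $i$, and the two coordinates have the same colour in $I_0$. In both cases the question mentions block $i$, and at most one value of $s_i$ changes its answer.

Call a value of $s_i$ \emph{bad} if it changes the answer to one of the first $\lfloor K\rfloor$ questions that mention block $i$ in the run on $J_i$. There are at most $K$ bad values.

Suppose that $N_i\leq K$ and that the runs on $I_0$ and $I_i$ differ. Take the first question at which the runs on $I_0$, $I_i$ and $J_i$ do not all receive the same answer. It mentions block $i$. Since it and all the previous questions are also asked on $I_0$, it is among the first $\lfloor K\rfloor$ to do so. Thus $s_i$ is bad, which has probability at most $K/w=1/6$.
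\end{proof}

\subsection{The term in $bMd$}

We now take $t=m=\lfloor M/5\rfloor$. Let $h$ be the largest odd integer not exceeding $d/2$, so that $h\geq d/4$. The secret $s_i=(s_{i,0},\dots,s_{i,h-1})$ is uniform in $\{1,\dots,b-1\}^h$.

An ordinary block has a \emph{spine} $x_0,\dots,x_h$ starting at its root. For $j<h$, the node $x_j$ has options numbered $0,\dots,b-1$. Option number $s_{i,j}$ is $x_{j+1}$, and the others are separate copies of the game tree of $*2$. The node $x_h$ has a single option, numbered $0$, which is a copy of $*2$. To mark the block, we give $x_h$ a second option $x_{h+1}$, whose only option, numbered $0$, is a copy of $*2$.

The last node of the spine has nimber $0$, and the nimbers alternate between $0$ and $1$ along the spine. As $h$ is odd, an ordinary block is winning and a marked block is losing. The height of $P$ is at most $2\ell+h+5\leq d$.

In block $i$ we give $x_j$ the colour $(i,j\bmod2)$. The nodes of the copies of $*2$ are Nim-heaps, and are coloured by their size. With the frame, this makes at most $4m+2\leq M$ colours.

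From a pair of equal heaps, the reply copies the move. From a pair of spine nodes $x_u,x_v$ of the same colour, a move made from $x_u$ is answered as follows.
\begin{itemize}
\item If the move goes to a heap, the reply is option number $0$ of $x_v$.
\item If the move goes to $x_{u+1}$ and $u<v$, the reply is $x_{u+1}\to x_{u+2}$, in the same component. This is possible because $u+2\leq v$.
\item If the move goes to $x_{u+1}$ and $u\geq v$, the reply is $x_v\to x_{v+1}$.
\end{itemize}
Each reply restores the equality of the colours.

\begin{prop}
The hypothesis of lemma \ref{frame} holds with $K=h(b-1)/18$. Consequently $q\geq mh(b-1)/324=\Omega(bMd)$.
\end{prop}

\begin{proof}
Fix the random choices of the algorithm and all the secrets except $s_i$. A node appearing in an answer is either mentioned in the question or an option of a mentioned node. Hence, when a node is mentioned, all its proper ancestors have been mentioned in earlier questions. In particular, the runs on $I_0$ and $I_i$ agree until the node $x_h$ of block $i$ is mentioned.

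In the run on $I_0$, number the mentions of nodes of block $i$ in order, using a fixed order within each question. If the two runs differ and $N_i\leq K$, then $x_1,\dots,x_h$ are first mentioned at times $1\leq\tau_1<\dots<\tau_h\leq K$.

These times determine $s_i$, because they allow us to replay the run. At time $\tau_j$ we read the name of $x_j$, so we always know which mentioned nodes lie on the spine. This gives the colour of every mentioned node and the names of its options. It also gives the replies, since no reply goes further down the spine than a node mentioned in the question. At the end of the replay we know the name of $x_h$, which contains $s_i$.

The event under consideration therefore occurs for at most $\binom{\lfloor K\rfloor}{h}\leq(eK/h)^h$ of the $(b-1)^h$ secrets. Its probability is at most $(e/18)^h<1/6$.
\end{proof}

This completes the proof of theorem \ref{lower}.

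\section*{Conclusion}

The inevitability of nimbers does not depend on writing out a solution tree. Any solution of a sum, given by its membership test and its replies, yields the nimbers of all the components but at most one. For each component, the number of questions is polynomial in its width, its height and its mirror number. A solution can thus hide these nimbers only if one of the three quantities is large, and for polynomial rulesets an algorithm that solves all sums of two positions cannot hide them at all.

In the range of theorem \ref{lower}, the cost of the extraction is known up to a constant, except for a factor $\lceil\log_b\mu\rceil$ in the term $b\mu^2$. We do not know whether this factor can be removed.

\end{document}
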